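# Stability and cycles in a simple city equilibrium model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the equilibrium of the semi-discrete city model of Achdou, Carlier, Petit and Tonon (without teleworking) is locally stable when residents move gradually towards higher utility. We assume smooth production functions and $\theta\sigma\le(1-\theta)w_0$, where $\theta$ is the consumption share, $\sigma$ the noise level and $w_0$ the outside wage. The equilibrium is then unique, and with one or two firms it is always stable. With three firms on a segment and linear commuting costs, suitable production functions give instability or periodic migration, however small $\theta>0$ is. With $N$ firms, the threshold on the ratio of highest to lowest revenue below which every city is stable equals $1+\pi/\sqrt N+O(1/N)$.

**Keywords:** spatial equilibria, migration dynamics, stability, Hopf bifurcation.

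**MS Classification:** 91B72, 91B50, 37G15.

## 1 Introduction

Comparing spatial equilibria before and after a shock presupposes that the city finds its way to the new one. The usual test lets people drift towards places where utility is higher, see Ginsburgh, Papageorgiou and Thisse [3] and Krugman [7]. Instability under this test is typically associated with agglomeration forces, and stability with congestion, as in Tabuchi and Zeng [10]. Some urban models have a potential, which rules out cycles. Osawa and Akamatsu [8] exhibit one for a model of polycentric cities.

Achdou, Carlier, Petit and Tonon [1] recently proposed a model with identical workers, $N$ firms with decreasing returns, and no externalities. They obtain equilibria as fixed points of a map $\Phi$ on wages. They prove uniqueness when the consumption share $\theta$ is below a bound $\theta_0$ which depends on the technology. They do not discuss dynamics, but we shall see that their proof also gives stability for $\theta\le\theta_0$. Since the model has no agglomeration force, one might expect this restriction to be unnecessary.

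Our purpose is to find out how far stability extends. We assume smooth production functions and $\theta\sigma\le(1-\theta)w_0$. In this range jobs are gross substitutes and the equilibrium is unique. Let $\rho$ be the ratio of the highest to the lowest revenue at equilibrium. We prove the following.

- The equilibrium is stable if $N\le2$, or if $\rho$ is below an explicit bound depending only on $N$ (Theorem 3.2). The bound is $2$ for $N=3$, which covers the first numerical test of [1].
- With three firms, in a linear city with linear commuting costs, the equilibrium can be unstable and migration can be periodic (Theorem 3.3). This happens for every $\theta>0$ in our range. Thus, for stability, $\theta_0$ cannot be replaced by a positive bound depending only on $N,\sigma,w_0$.
- The best possible bound on $\rho$ is $1+\pi/\sqrt N+O(1/N)$ (Theorem 4.1). With enough firms, arbitrarily small revenue inequality is compatible with instability.

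We know of no earlier study of stability in this model. The classical example of a unique unstable equilibrium is Scarf's [9], for price tâtonnement. Here wage tâtonnement is stable, and the trouble comes from slow relocation. The mechanism is a negative feedback with three lags, familiar from phase-shift oscillators and biochemical loops (Tyson and Othmer [11]). Our stability bounds come from refining the test function in Kato's inequality [6].

Stability is understood locally throughout. The unstable cities are extreme ones, with very unequal firms and very inelastic labour demands. They show what cannot be proved in general and are not meant as calibrations.

Section 2 recalls the model and defines stability. Section 3 contains the explicit criteria and the three-firm example, and section 4 treats many firms. Two auxiliary arguments are left to the appendix.

## 2 The model

### 2.1 Setting and assumptions

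We follow [1, section 2]. The city is a compact set $X\subset\mathbb R^d$ of positive Lebesgue measure, with a unit mass of workers.

**Firms.** Firm $j\in\{1,\dots,N\}$ has a production function $f_j\in C(\mathbb R_+)\cap C^2((0,\infty))$ with
$$f_j''<0<f_j',\quad f_j(0)=0,\quad f_j(\infty)=\infty,\quad f_j'(0^+)=\infty,\quad f_j'(\infty)=0.\tag{2.1}$$
Its profit is $\Pi_j(w_j)=\sup_{L\ge0}\{f_j(L)-w_jL\}$ and its labour demand is $-\Pi_j'(w_j)$. One has $\Pi_j''>0$.

**Workers.** Commuting to firm $j$ costs $c_j\in C(X)$. Option $0$ is to stay at home, with $c_0=0$ and a fixed wage $w_0>0$. Given $\sigma>0$, the revenue and the choice probabilities at $x$ are
$$R(x,w)=\sigma\log\sum_{j=0}^Ne^{(w_j-c_j(x))/\sigma},\qquad p_j(x,w)=e^{(w_j-c_j(x)-R(x,w))/\sigma}.$$
Where the density is $\mu$, a resident occupies a surface $1/\mu$, consumes $\theta R$, and has utility $(\theta R)^\theta\mu^{\theta-1}$. We take $\theta\in(0,1)$, set $\alpha=\theta/(1-\theta)$, and assume throughout that
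$$\alpha\sigma\le w_0.\tag{H}$$

**Markets.** Given $\mu$, the labour market clears when
$$\Pi_j'(w_j)+\int_Xp_j(x,w)\mu(x)\,dx=0,\qquad j=1,\dots,N.\tag{2.2}$$
This system has a unique solution $w^*(\mu)\in(0,\infty)^N$ [1, Lemma 3.1]. Given $w$, utility is constant exactly when $\mu=\mu_w:=R^\alpha/\int_XR^\alpha$.

### 2.2 Equilibria and their stability

An equilibrium is a fixed point of $\Phi(w):=w^*(\mu_w)$. One exists by [1, Theorem 3.2].

Write $\mathbb E$ for integration against $\mu_w$, and set
$$\gamma=\alpha/R,\qquad s_j=\mathbb E[p_j],\qquad z_j=\mathbb E[\gamma p_j],\qquad d_j=\Pi_j''(w_j).$$
Since $R>w_0$, (H) gives $\sigma\gamma<1$. With $p,s,z,d$ denoting the vectors of components $1,\dots,N$, let
$$K=\operatorname{diag}(d)+\sigma^{-1}\mathbb E[\operatorname{diag}(p)-pp^\top],\qquad C=\mathbb E[\gamma pp^\top]-sz^\top.$$
The matrix $K$ is symmetric positive definite, and $A:=K+C$ is the Jacobian of the excess supply $G_j(w)=\Pi_j'(w_j)+s_j$. The next lemma is the classical gross substitutes argument (compare [2]), and we claim no novelty for it.

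**Lemma 2.1.** *Both $K$ and $A$ have negative off-diagonal entries and positive column sums. The equilibrium is unique.*

*Proof.* The claim on $K$ is immediate. For $0\le j\le N$ and $1\le l\le N$ with $j\ne l$,
$$\partial s_j/\partial w_l=-\mathbb E[(\sigma^{-1}-\gamma)p_jp_l]-s_jz_l<0.$$
Since $\sum_{j=0}^Ns_j=1$, column $l$ of $A$ has sum $d_l-\partial s_0/\partial w_l>0$. The average of $A$ along a segment has the same sign properties, so it is strictly diagonally dominant and invertible. Hence $G$ is injective. ∎

Diagonal dominance also makes the equilibrium locally stable for the tâtonnement $\dot w=-G(w)$, in which residents relocate instantly. Suppose instead that markets clear at once and that moving takes time. Utility is then $\mathcal U_\mu=(\theta R(\cdot,w^*(\mu)))^\theta\mu^{\theta-1}$, and we model migration by the replicator equation on positive continuous probability densities:
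$$\partial_t\mu=\mu\Big(\log\mathcal U_\mu-\int_X\mu\log\mathcal U_\mu\Big).\tag{2.3}$$
We also consider the damped fixed-point iteration
$$w^{n+1}=(1-h)w^n+h\Phi(w^n),\qquad 0<h\le1.\tag{2.4}$$

At the equilibrium, write $\mu=\mu_w(1+g)$ with $g\in C(X)$ and $\mathbb E[g]=0$. The derivatives of $g\mapsto w^*(\mu)$ and of $\xi\mapsto\mu_{w+\xi}/\mu_w$ are respectively
$$Pg=-K^{-1}\mathbb E[pg],\qquad Q\xi=\gamma\,p\cdot\xi-\mathbb E[\gamma\,p\cdot\xi].$$
So $\Phi'(w)=PQ=-K^{-1}C$, and (2.3) linearizes to
$$\partial_tg=(1-\theta)(QP-I)g.\tag{2.5}$$
The finite-rank operator $QP$ has the same nonzero eigenvalues as $PQ$, with the same multiplicities. This motivates the following definition.

**Definition 2.2.** *The equilibrium is* stable *if all eigenvalues of $\Phi'(w)$ have real part $<1$. It is* unstable *if one has real part $>1$.*

By linearization, a stable equilibrium is locally exponentially attracting for (2.3), and for (2.4) with small $h$. An unstable one is Lyapunov unstable for (2.3), and for (2.4) with every $h$.

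Step 1 of the proof of [1, Theorem 3.3] shows that the symmetric part of $A$ is positive definite when $\theta\le\theta_0$. Since $\Phi'(w)\xi=\tau\xi$ means $A\xi=(1-\tau)K\xi$, the equilibrium is stable in that range.

Finally, we measure revenue inequality at equilibrium by
$$\rho=\frac{\max_XR}{\min_XR},\qquad \eta=\frac{\rho-1}{\rho+1}.$$

## 3 Stability and instability

### 3.1 A network formulation

The eigenvalue problem can be read as an electrical network whose nodes are the $N+1$ options. For distinct $j,l\in\{0,\dots,N\}$, define symmetric coefficients by
$$m_{jl}=\mathbb E[\gamma p_jp_l],\qquad k_{jl}=\sigma^{-1}\mathbb E[p_jp_l]\quad(j,l\ge1),\qquad k_{0l}=\sigma^{-1}\mathbb E[p_0p_l]+d_l.$$
Then $0<m_{jl}<k_{jl}$. For $v\in\mathbb C^{N+1}$, let $U(x)=\sum_{j=0}^Np_j(x)v_j$ and
$$(\mathcal N_\tau v)_j:=\sum_{l\ne j}(\tau k_{jl}-m_{jl})(v_j-v_l)+z_jv_j=\tau\sum_{l\ne j}k_{jl}(v_j-v_l)+\mathbb E[\gamma p_jU].$$

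**Lemma 3.1.** *Let $\operatorname{Re}\tau\ge1$.*

*(a) The system $v_0=1$, $(\mathcal N_\tau v)_j=0$ for $j\ge1$, has a unique solution. The number $\tau$ is an eigenvalue of $\Phi'(w)$ if and only if $F(\tau):=\sum_{j=0}^Ns_jv_j$ vanishes.*

*(b) In that case, a multiple of this solution, still denoted $v$, satisfies $(\mathcal N_\tau v)_j=\mathbf 1_{j=0}$ for all $j$, and*
$$1\le\eta\,\mathbb E\big[\gamma|\operatorname{Re}U|\big]\le\eta\sum_{j=0}^Nz_j|\operatorname{Re}v_j|.\tag{3.1}$$

*Proof.* For every $v$ we have $\operatorname{Re}\sum_j\bar v_j(\mathcal N_\tau v)_j\ge\sum_jz_j|v_j|^2$. So a nonzero solution of the equations with $j\ge1$ has $v_0\ne0$ and $(\mathcal N_\tau v)_0\ne0$. This gives unique solvability and the normalization in (b).

For $\xi\in\mathbb C^N$, put $\xi_0=0$ and $v_j=\xi_j-s\cdot\xi$. This maps $\mathbb C^N$ isomorphically onto $\{v:\sum_{j=0}^Ns_jv_j=0\}$, and $(\mathcal N_\tau v)_j=((\tau K+C^\top)\xi)_j$ for $j\ge1$. Since $K$ is symmetric, (a) follows.

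In (b), summing the equations gives $\mathbb E[\gamma U]=1$, while $\mathbb E[R\gamma U]=\alpha\sum_js_jv_j=0$. Let $R_c=(\max R+\min R)/2$. Then $1=\mathbb E[(1-R/R_c)\gamma\operatorname{Re}U]$ and $|1-R/R_c|\le\eta$, which gives (3.1). ∎

Two observations will help in building examples.

First, given $X$ and the costs, any $w\in(0,\infty)^N$ is the equilibrium for some production functions, and the numbers $d_j>0$ can be prescribed at will (Appendix A).

Second, $F$ makes sense when $\mu_w$ is replaced by any nonzero finite positive measure with compact support. It is holomorphic on $\{\operatorname{Re}\tau>1\}$. Its zeros do not change if the measure and the $d_j$ are multiplied by the same positive constant, so we need not normalize the population.

### 3.2 A regime of stability

By (3.1), the equilibrium can fail to be stable only if a unit source at node $0$ produces a response of total size at least $1/\eta$. We now bound this response in terms of $N$ alone.

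**Theorem 3.2.** *Under the assumptions of paragraph 2.1, the equilibrium is stable if $N\le2$, or if*
$$\rho<\frac{\sqrt{2N+3}+1}{\sqrt{2N+3}-1}.$$

*Proof.* **Step 1: one or two firms.** We have $I-\Phi'(w)=K^{-1}A$, whose determinant is positive by Lemma 2.1. This settles $N=1$. For $N=2$, the same lemma gives
$$\det K\,\operatorname{tr}(K^{-1}A)=(K_{22}A_{11}-K_{12}A_{21})+(K_{11}A_{22}-K_{21}A_{12})>0,$$
so both eigenvalues of $K^{-1}A$ have positive real part.

**Step 2: a test function.** For general $N$, let $\tau$ be an eigenvalue with $\operatorname{Re}\tau\ge1$. By conjugation we may assume $\operatorname{Im}\tau\le0$. Take $v$ from Lemma 3.1(b).

Write $\langle\zeta,\zeta'\rangle=\operatorname{Re}(\zeta\overline{\zeta'})$. For $\zeta=ae$ with $a\ge0$ and $|e|=1$ (and $e=1$ if $a=0$), define
$$\varphi(\zeta)=(\chi(a)+\mathrm i)e,\qquad \chi(a)=\big(1+\#\{j:|v_j|<a\}+\#\{j:|v_j|\le a\}\big)^{1/2}.$$
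Then $|\varphi(v_0)|\le\sqrt{2N+3}$. We claim that
$$\langle\zeta-\zeta',\varphi(\zeta)-\varphi(\zeta')\rangle\ge0\quad\text{whenever $\zeta$ or $\zeta'$ is one of the }v_j.\tag{3.2}$$
Indeed, suppose $a\ge a'$ and write $\zeta-\zeta'=(a-a')e+a'(e-e')$. The left side of (3.2) is at least
$$(a-a')\Big(\chi(a)-\sqrt{\chi(a')^2+1}\Big)+\tfrac12a'\big(\chi(a)+\chi(a')\big)|e-e'|^2.$$
If $a>a'$ and one of them is some $|v_j|$, then $\chi(a)^2\ge\chi(a')^2+1$. This proves the claim.

**Step 3: the estimate.** Set $V=(1-\sigma\gamma/\tau)U$. For any $\varphi_0,\dots,\varphi_N\in\mathbb C$, the equations for $v$ give
$$\sum_{j\ge1}d_j\langle v_j-v_0,\varphi_j-\varphi_0\rangle+\frac1\sigma\sum_{j\ge0}\mathbb E\big[p_j\langle v_j-V,\varphi_j\rangle\big]=\langle1/\tau,\varphi_0\rangle.\tag{3.3}$$
Take $\varphi_j=\varphi(v_j)$. By (3.2), the first sum is nonnegative, and the second does not increase if each $\varphi_j$ is replaced by $\varphi(V)$. Moreover,
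$$\frac1\sigma\sum_jp_j(v_j-V)=\frac{\gamma U}\tau=YV,\qquad Y:=\frac\gamma{\tau-\sigma\gamma}.$$
The real and imaginary parts of $Y$ are nonnegative and $\chi\ge1$, so
$$\langle YV,\varphi(V)\rangle=|V|\big(\chi(|V|)\operatorname{Re}Y+\operatorname{Im}Y\big)\ge|YV|=\gamma|U|/|\tau|.$$
Hence $\mathbb E[\gamma|U|]\le\sqrt{2N+3}$. By (3.1), $\eta\ge1/\sqrt{2N+3}$, which contradicts the assumption on $\rho$. ∎

Test 1 of [1] has $N=3$, $w_0=12$, $\sigma=0.1$, $X=[-10,10]$ and $c_j=|x-y_j|/2$. There $R$ exceeds $12$ and is $\frac12$-Lipschitz, so $\rho<22/12<2$. Its equilibria are therefore stable for all $0<\theta\le120/121$, and would remain so with any production functions satisfying (2.1).

### 3.3 An unstable linear city

The same type of geography can produce instability. We place a large zone of independent workers at one end of a segment, a high-wage firm at the other end, and two firms in between.

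**Theorem 3.3.** *Fix $\theta\in(0,1)$ and $\sigma,w_0>0$ satisfying (H). There are a segment $X$ and points $y_1,y_2,y_3\in X$ such that, with $c_j(x)=|x-y_j|$:*

*(a) for some production functions satisfying (2.1), the unique equilibrium is unstable;*

*(b) for some production functions satisfying (2.1), equation (2.3) has a nonconstant periodic solution.*

*Proof.* **Step 1: the city.** For large $T$, let
$$w_1=w_2=T^2,\qquad w_3=T^{3+\alpha},\qquad\Lambda=T^{3+\alpha/2}.$$
Define $x_0=w_0$, $y_1=T^2$, and for $j=1,2$,
$$x_j=y_j+w_j-T,\qquad y_{j+1}=x_j+w_{j+1}-T.$$
Take $X=[-\Lambda,y_3]$. We use the measure $R^\alpha dx$ and, in this normalization, $d_j=e^{-T}$.

Put $n_j=w_j-c_j$. On $[-\Lambda,y_1]$ we have $n_1-n_0=x-x_0$. On $[y_j,y_{j+1}]$ we have $n_{j+1}-n_j=2(x-x_j)$. On each of these three intervals, the other two options are at least $T-w_0$ below the best one. So, up to errors $O(e^{-cT})$, two of the probabilities are logistic functions of the displayed difference and the other two vanish. Here and below $c>0$ may decrease to absorb powers of $T$.

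Also $R=\max_jn_j+O(1)$. This maximum equals $w_0$ to the left of $x_0$. To the right it has slope $\pm1$, with peaks $w_j$ at $y_j$ and valleys of height $T$ at $x_1,x_2$.

Up to the same errors, $p_jp_{j+1}$ decays exponentially away from $x_j$. Likewise, $p_j$ differs from the indicator of the interval where $j$ is best by a term decaying exponentially away from $x_0,x_1,x_2$. Integrating, we obtain, for some $\kappa>0$,
$$k_{01}\to\kappa,\qquad k_{12}\sim k_{23}\sim T^\alpha/2,\qquad k_{02},k_{03},k_{13}=O(e^{-cT}),$$
$$z_1\sim z_2\sim2T^{2\alpha},\qquad z_3\sim w_3^\alpha,$$
$$s_0\sim w_0^\alpha\Lambda,\qquad s_1,s_2=O(T^{2\alpha+2}),\qquad s_3\sim\frac{w_3^{\alpha+1}}{\alpha+1}.$$

**Step 2: the eigenvalues.** Let $\tau=T^{\alpha/2}\zeta$, with $\zeta$ in a compact subset of $\{\operatorname{Re}\zeta>0\}$. Then
$$g_{jl}:=\tau k_{jl}-m_{jl}=(1+o(1))\tau k_{jl}=O(T^{3\alpha/2}),$$
which is $o(z_j)$ for $j\ge1$. The system of Lemma 3.1(a) reads $(z_j+\sum_lg_{jl})v_j=\sum_lg_{jl}v_l$, so $|v_j|\le v_0=1$. Using the equations for $j=3,2,1$ in turn, we get
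$$z_jv_j=(1+o(1))\,g_{j-1,j}\,v_{j-1}+O(e^{-cT}).$$
Therefore
$$v_1\sim\frac\kappa2\zeta\,T^{-3\alpha/2},\qquad v_2\sim\frac\kappa8\zeta^2T^{-2\alpha},\qquad z_3v_3\sim\frac\kappa{16}\zeta^3T^{-\alpha/2}.$$
In particular $s_1v_1$ and $s_2v_2$ are $o(\Lambda)$, and locally uniformly in $\zeta$,
$$\frac{F(T^{\alpha/2}\zeta)}\Lambda\longrightarrow w_0^\alpha+\frac{\kappa\,\zeta^3}{16(\alpha+1)}.$$
The limit has zeros with arguments $\pm\pi/3$. By Hurwitz's theorem, $F$ has zeros whose real part tends to infinity with $T$. Together with Appendix A, this proves (a). Part (b) is deduced from (a) in Appendix B. ∎

The special production functions of Appendix A are not essential to instability. Adding the same constant to $c_j$ and $w_j$ changes neither $R$ nor $p$, and $f_j(L)=a_jL^\beta$ gives $d_j=s_j/((1-\beta)w_j)$. So the example in (a) also works with power production functions of any exponent $\beta\in(0,1)$, if large fixed commuting costs are allowed.

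## 4 The case of many firms

Fix $\theta,\sigma,w_0$ satisfying (H). Let $\rho_N$ be the infimum of $\rho$ over all cities with $N$ firms, as in paragraph 2.1, whose equilibrium is not stable. We have shown that $\rho_1=\rho_2=\infty$ and $2\le\rho_3<\infty$.

**Theorem 4.1.** *As $N\to\infty$,*
$$\rho_N=1+\frac\pi{\sqrt N}+O\Big(\frac1N\Big),$$
*with an absolute implied constant. The upper bound is achieved by unstable cities in which $X$ is a finite union of intervals and $c_j(x)=|x-y_j|$.*

The constant has the following origin. In the worst case, the numbers $z_jv_j$ have total modulus about $\sqrt N$ and equidistributed arguments. The last sum in (3.1) is then about $\frac2\pi\sqrt N$, since $2/\pi$ is the mean of $|\cos|$.

In both halves of the proof, $H$ is a fixed nonnegative periodic function with $H'=|\cos|-2/\pi$, and $N$ is large.

### 4.1 The lower bound

Let $\tau$ be an eigenvalue with $\operatorname{Re}\tau\ge1$ and $\operatorname{Im}\tau\le0$, and take $v$ from Lemma 3.1(b). Write $v_j=a_je_j$ with $a_j\ge0$ and $e_j=e^{\mathrm i\psi_j}$. Since $\rho-1\ge2\eta$, we may assume $\eta\le2/\sqrt N$. By (3.1), it suffices to prove
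$$\sum_jz_j|\operatorname{Re}v_j|\le\frac2\pi\sqrt N+O(1).\tag{4.1}$$

**Step 1: $\tau$ is large and nearly imaginary.** Taking $\varphi_j=e_j$ in (3.3) gives
$$\sigma^{-1}\mathbb E\Big[\sum_jp_ja_j-|V|\Big]\le1/|\tau|.$$
Now $|V|\le|1-\sigma\gamma/\tau|\sum_jp_ja_j$, and
$$|\tau|-|\tau-\sigma\gamma|=\frac{\sigma\gamma(2\operatorname{Re}\tau-\sigma\gamma)}{|\tau|+|\tau-\sigma\gamma|}\ge\frac{\sigma\gamma\operatorname{Re}\tau}{2|\tau|}.$$
Hence $\sum_jz_ja_j\le2|\tau|/\operatorname{Re}\tau$, and (3.1) yields $1\le\operatorname{Re}\tau\le2\eta|\tau|$.

Set $\epsilon=\sigma\max\gamma<1$, $\tau'=\tau-\epsilon$ and $\omega=|\tau'|/\tau'$. Then
$$|\tau'|\ge\frac{|\tau|}2\ge\frac1{4\eta},\qquad0\le\operatorname{Re}\omega\le4\eta,\qquad\operatorname{Im}\omega\ge1-O(1/N).$$
Let $\tilde k_{jl}=|\tau'|k_{jl}$ and $\delta_{jl}=(\epsilon-m_{jl}/k_{jl})/\tau'$. The ratio $m_{jl}/k_{jl}$ lies in $[0,\epsilon]$, and in $[\epsilon/\rho,\epsilon]$ if $j,l\ge1$. Since $1-1/\rho\le2\eta$,
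$$\operatorname{Re}\delta_{jl}\ge0,\qquad|\delta_{0l}|\le8/\sqrt N,\qquad|\delta_{jl}|\le32/N\quad(j,l\ge1).\tag{4.2}$$

For $\varphi\in\mathbb C^{N+1}$, put $W_{jl}=(v_j-v_l)\overline{(\varphi_j-\varphi_l)}$. Multiplying the equations for $v$ by $\omega\bar\varphi_j$ and summing, we get
$$\sum_{j<l}\tilde k_{jl}(1+\delta_{jl})W_{jl}+\omega\sum_jz_jv_j\bar\varphi_j=\omega\bar\varphi_0.\tag{4.3}$$
We shall take the real part of (4.3) for four choices of $\varphi$. With $t_{jl}=|e_j-e_l|$, the quantities to control are
$$S_1=\sum_{j<l}\tilde k_{jl}|a_j-a_l|t_{jl},\qquad S_2=\sum_{j<l}\tilde k_{jl}(a_j+a_l)t_{jl}^2,\qquad\Delta=\sum_{j<l}\tilde k_{jl}|\delta_{jl}||a_j-a_l|t_{jl}.$$

**Step 2: bounds on $\Delta$ and $S_2$.** The choice $\varphi=v$ gives $\sum_{j<l}\tilde k_{jl}|v_j-v_l|^2\le a_0$. Recall that $a_0>0$. Since $|a_0-a_l|\le|v_0-v_l|$ and $a_0t_{0l}\le2|v_0-v_l|$, the pairs containing $0$ contribute at most $2$ to $S_1$. By (4.2),
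$$\Delta\le16/\sqrt N+32S_1/N.\tag{4.4}$$
The choice $\varphi_j=e_j$ gives $\operatorname{Re}W_{jl}=\frac12(a_j+a_l)t_{jl}^2$ and $|\operatorname{Im}W_{jl}|\le|a_j-a_l|t_{jl}$. Hence
$$S_2\le2(1+\Delta).\tag{4.5}$$

**Step 3: the bound on $S_1$.** Let $b_0<b_1<\dots$ be the distinct values of the $a_j$, of which there are at most $N+1$. Define
$$\chi_0=1,\qquad\chi_{n+1}=\chi_n+\frac1{2\chi_n}\Big(1-\frac{b_n}{b_{n+1}}\Big).$$
This increasing sequence has three properties.

1. $\chi_n\le1+\sqrt n$. This follows by induction, because $x+1/(2x)$ increases on $[1,\infty)$ and $1/(2+2\sqrt n)\le\sqrt{n+1}-\sqrt n$.
2. $b_n/\chi_n$ is nondecreasing. Indeed, with $q=b_n/b_{n+1}$, we have $q\chi_{n+1}/\chi_n\le q(2-q)\le1$.
3. $\chi_m-\chi_n\ge(1-b_n/b_m)/(2\chi_n)$ for $m>n$. If $b_n=0$, the first increment suffices. Otherwise, property 2 bounds the increment at step $r\ge n$ from below by $\frac{b_n}{2\chi_n}\big(\frac1{b_r}-\frac1{b_{r+1}}\big)$, and these terms telescope.

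Take $\varphi_j=\chi_ne_j$ when $a_j=b_n$. Consider a pair with moduli $a>a'$, weights $\chi,\chi'$ and $t=t_{jl}$. By property 3,
$$\operatorname{Re}W=(a-a')(\chi-\chi')+\frac{a\chi'+a'\chi}2t^2\ge\frac{(a-a')^2}{2a\chi'}+\frac{a\chi't^2}2\ge(a-a')t.$$
By properties 2 and 1,
$$|\operatorname{Im}W|\le(a\chi'-a'\chi)t\le(1+\sqrt N)(a-a')t.$$
If $a=a'$, then $W$ is real and nonnegative. So (4.3) gives $S_1\le(1+\sqrt N)(1+\Delta)$. Combining this with (4.4) and (4.5),
$$S_1\le\sqrt N+O(1),\qquad S_2=O(1).\tag{4.6}$$

**Step 4: the factor $2/\pi$.** Take $\varphi_j=\Gamma(\psi_j)$, where
$$\Gamma(\psi)=\big(H(\psi)+\mathrm i|\cos\psi|\big)e^{\mathrm i\psi}.$$
This function is Lipschitz and $2\pi$-periodic, and $\operatorname{Re}(e^{-\mathrm i\psi}\Gamma'(\psi))=-2/\pi$ almost everywhere.

For a pair $j,l$, let $\phi\in[-\pi,\pi]$ represent $\psi_j-\psi_l$, and let $t=t_{jl}$. Then $|\phi|=t+O(t^2)$. Integrating $\Gamma'$ gives
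$$\varphi_j-\varphi_l=e_j\big(-\tfrac2\pi\phi+\mathrm iq\big)+O(t^2)$$
with $q$ real and $q=O(t)$. Also $v_j-v_l=(a_j-a_l)e_j+O(a_lt)$. With (4.2), it follows that
$$\operatorname{Re}\big[(1+\delta_{jl})W_{jl}\big]\ge-\Big(\frac2\pi+O(N^{-1/2})\Big)|a_j-a_l|t-O\big((a_j+a_l)t^2\big).$$
On the other hand,
$$\operatorname{Re}(\omega v_j\bar\varphi_j)=a_j\big(H(\psi_j)\operatorname{Re}\omega+|\cos\psi_j|\operatorname{Im}\omega\big)\ge|\operatorname{Re}v_j|\operatorname{Im}\omega.$$
Thus (4.3) yields
$$\operatorname{Im}\omega\sum_jz_j|\operatorname{Re}v_j|\le\Big(\frac2\pi+O(N^{-1/2})\Big)S_1+O(1+S_2).$$
By (4.6), this proves (4.1). ∎

### 4.2 The upper bound

**Step 1: a spiral.** Let $t_j=(N-j)^{-1/2}$ for $1\le j<N$. For $\operatorname{Re}u\ge0$, define
$$I_0=1,\qquad I_j(u)=\prod_{l=1}^j\frac1{1+ut_l}\quad(1\le j<N),\qquad I_N=0.$$
Put $J_j=I_{j-1}-I_j$, so that $\sum_{j=1}^NJ_j=1$.

At $u=\mathrm i$ we have $|I_j|^2=(N-j)/N$. Hence, for $j<N$,
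$$J_j(\mathrm i)=\mathrm it_jI_j(\mathrm i)=\frac{e^{\mathrm i\psi_j}}{\sqrt N},\qquad\psi_j=\frac\pi2-\sum_{l\le j}\phi_l,\qquad\phi_l=\arctan t_l.$$
These are the angles of the spiral of Theodorus, which are known to be equidistributed (Hlawka [5]). We need the following quantitative form. Uniformly in $\vartheta\in\mathbb R$,
$$\sum_{j<N}H'(\psi_j-\vartheta)=\sum_{j<N}\frac{H(\psi_{j-1}-\vartheta)-H(\psi_j-\vartheta)}{\phi_j}+O\Big(\sum_{j<N}\phi_j\Big)=O(\sqrt N).$$
The first equality holds because $H'$ is Lipschitz. The second follows by Abel summation, since $1/\phi_j$ is monotone and $O(\sqrt N)$. Therefore, for an absolute constant $C_0$ and all $\vartheta$,
$$\sum_j\big|\operatorname{Re}\big(e^{-\mathrm i\vartheta}J_j(\mathrm i)\big)\big|\ge\frac2\pi\sqrt N-C_0.$$

Set $1/\eta_N=\frac2\pi\sqrt N-C_0-1$. By continuity, there is $u_*$ with $\operatorname{Re}u_*>0$ at which the same sum is at least $1/\eta_N$ for all $\vartheta$. This sum is the support function of the convex set $\sum_j[-1,1]J_j(u_*)$, which therefore contains $-1/\eta_N$. So there are $r_j\in[1-\eta_N,1+\eta_N]$ such that
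$$F_\infty(u):=\frac1u\sum_{j=1}^Nr_jJ_j(u)$$
vanishes at $u_*$. It is not identically zero, since $\sum_jr_jJ_j(0)=r_N>0$.

**Step 2: a chain.** Use the conventions $t_0=1$ and $1/t_N=0$. For $M>1$, let $\kappa_j=M^j/t_j$ for $0\le j\le N$. When $\operatorname{Re}u>0$, the system
$$v_0=1,\qquad\kappa_{j-1}(v_j-v_{j-1})+\kappa_j(v_j-v_{j+1})+uM^jv_j=0\quad(1\le j\le N)\tag{4.7}$$
has a unique solution, by the argument of Lemma 3.1. Set $F_M(u)=\sum_{j\ge1}r_jM^jv_j$.

In the unknowns $V_j=M^jv_j$, the system converges as $M\to\infty$ to the triangular system $(u+1/t_j)V_j=V_{j-1}/t_{j-1}$. Its solution is $V_j=J_j(u)/u$ for $j\ge1$. Hence $F_M\to F_\infty$ locally uniformly.

By Hurwitz's theorem, we can fix $M$ such that $F_M$ has an isolated zero $u_M$ with positive real part. Then fix $\lambda>0$ so small that $\operatorname{Re}\frac1{\lambda u_M}>1$.

**Step 3: the city.** For large $T$, let $w_j=r_jT^2$ and $b=T^2\min_jr_j-T$. Place points $y_1<x_1<y_2<\dots<x_{N-1}<y_N$ on the line with
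$$x_j-y_j=w_j-b,\qquad y_{j+1}-x_j=w_{j+1}-b,$$
and let $c_j(x)=|x-y_j|$. At $y_j$, firm $j$ beats every other option by at least $T$. At $x_j$, firms $j$ and $j+1$ both offer the net wage $b$ and beat every other option by at least $T$.

Compute the coefficients of paragraph 3.1 with $d_1=\lambda$, $d_j=1/T$ for $j\ge2$, and the atomic measure
$$\nu=\sum_{j=1}^N\frac{r_jM^jT^2}\alpha\,\delta_{y_j}+\sum_{j=1}^{N-1}4\sigma\lambda\kappa_j\,\delta_{x_j}.$$
As $T\to\infty$, we have $k_{j,j+1}\to\lambda\kappa_j$ for $0\le j<N$, while the other $k_{jl}$ and all $m_{jl}$ tend to $0$. Moreover $s_0\to0$ and, for $j\ge1$,
$$z_j\to M^j,\qquad\alpha T^{-2}s_j\to r_jM^j.$$
So the system of Lemma 3.1(a) converges to (4.7) with $u=1/(\lambda\tau)$, and $\alpha T^{-2}F(\tau)\to F_M(1/(\lambda\tau))$ locally uniformly on $\{\operatorname{Re}\tau>1\}$. Thus $F$ has an isolated zero there for large $T$. The ratio of the extreme values of $R$ on the support of $\nu$ tends to $\max_jr_j/\min_jr_j$.

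Fix a large $T$. Let $X$ be the union of the closed intervals centred at the atoms $x$ of $\nu$, of lengths $\varepsilon\,\nu(\{x\})R(x,w)^{-\alpha}$. As $\varepsilon\to0$, the measure $\varepsilon^{-1}R^\alpha\mathbf 1_X\,dx$ converges weakly to $\nu$. By Hurwitz's theorem, the zero of $F$ persists for small $\varepsilon$. Appendix A then provides a city whose equilibrium is unstable, with
$$\rho\le\frac{1+\eta_N}{1-\eta_N}+\frac1N=1+\frac\pi{\sqrt N}+O\Big(\frac1N\Big).$$
This completes the proof of Theorem 4.1. ∎

## Appendix

### A. Production functions with a prescribed equilibrium

Fix $X$, the costs and $w\in(0,\infty)^N$. These determine the supplies $s_j>0$. For $a_j>0$, define $f_j(0)=0$ and
$$f_j'(L)=\frac{w_j}2\Big[(L/s_j)^{-a_j/(1+a_j)}+e^{a_j(1-L/s_j)}\Big].$$
Then (2.1) holds and $f_j'(s_j)=w_j$, so $w$ is the equilibrium. Furthermore,
$$\frac1{d_j}=-f_j''(s_j)=\frac{w_j}{2s_j}\Big(a_j+\frac{a_j}{1+a_j}\Big).$$
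Each $d_j>0$ is therefore obtained for exactly one $a_j$, which depends smoothly on $d_j$.

### B. Periodic migration

We prove Theorem 3.3(b). Start from the city in part (a), and use Appendix A to replace $d$ by $\lambda d$ with $\lambda\ge1$. Neither $w$ nor $\mu_w$ changes. As $\lambda\to\infty$, $\Phi'(w)=-K^{-1}C$ tends to $0$. So the supremum $\lambda_*$ of the values giving instability lies in $(1,\infty)$.

At $\lambda_*$, the largest real part of an eigenvalue equals $1$. The number $1$ is not an eigenvalue, since $A$ is invertible. As $N=3$, the spectrum consists of a simple nonreal pair with real part $1$ and a real eigenvalue less than $1$.

Near $\lambda_*$, the pair $\tau(\lambda),\overline{\tau(\lambda)}$ is real-analytic in $\lambda$. The function $\operatorname{Re}\tau(\lambda)-1$ is positive at points accumulating at $\lambda_*$ from the left, and nonpositive to the right. By analyticity, it changes sign strictly at $\lambda_*$.

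Near $g=0$, equation (2.3) is an ordinary differential equation in the Banach space $\{g\in C(X):\mathbb E[g]=0\}$, smooth in $(g,\lambda)$. By (2.5), its linearization at $\lambda_*$ has a simple imaginary pair, and the rest of its spectrum lies in a half-plane $\{\operatorname{Re}\le-c\}$ with $c>0$. Under these conditions, the centre manifold theorem with parameters [4, Chapter 2] gives a $C^3$ family of two-dimensional locally invariant manifolds through $0$.

In polar coordinates on these manifolds, the first return map $r\mapsto\mathcal P(r,\lambda)$ is defined and continuous for small $r$ and $\lambda$ near $\lambda_*$. It satisfies
$$\lim_{r\to0}\frac{\mathcal P(r,\lambda)}r=\exp\Big(2\pi\,\frac{\operatorname{Re}\tau(\lambda)-1}{|\operatorname{Im}\tau(\lambda)|}\Big).$$
Choose $\lambda_-<\lambda_*<\lambda_+$ close to $\lambda_*$. For small $r>0$ we have $\mathcal P(r,\lambda_-)>r>\mathcal P(r,\lambda_+)$. Hence $\mathcal P(r,\lambda)=r$ for some intermediate $\lambda$, which gives a nonconstant periodic solution. We do not determine whether it is attracting. ∎
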